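# On the Limiting Error of Multiclass Kernel-based Vector Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

The loss of the Crammer–Singer machine is not Fisher consistent: where no label has a majority, it is minimized by a tie. A trained machine nevertheless breaks this tie, and we ask how well it does so. For Gaussian kernels we show that, on the region without a majority, the highest-scoring *wrong* label is asymptotically distributed like the true label. It follows that the limiting error of the machine is at most 5/4 times the Bayes error, and exceeds it by at most $3-2\sqrt2$. Both constants are the best possible that do not depend on the number of classes, whereas an analysis of the loss alone gives 2 and 1/2. The results hold for every distribution whose instances are bounded and have a density, and for a wide range of data-dependent parameters. The main step is a generalization bound for the signs of scores that may be smaller than any inverse power of the sample size. Finally, we determine, up to logarithmic factors, how many digits of accuracy the stopping test of the training algorithm needs in order to certify these guarantees.

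**Keywords:** Multiclass problems, SVM, Gaussian kernels, Bayes error, Remez inequality

## 1. Introduction

A classification rule that does not converge to the Bayes error may still come close to it. The best known example is the nearest neighbor rule, whose limiting error is at most twice the Bayes error $R^*$ (Cover and Hart, 1967). In this paper we find the corresponding constant for the multiclass support vector machine of Crammer and Singer (2001).

The usual analysis of this machine studies the minimizers of its expected loss. If some label has conditional probability above 1/2, the minimizer ranks that label first. Otherwise, the loss is minimized by giving all labels the same score. This analysis bounds the limiting error by $2R^*$ and says nothing about the predictions on the region without a majority. The classifier, however, depends only on the order of the scores. Scores that tend to a tie still have an order, and the quadratic program determines it.

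Our starting point is the dual solution. Crammer and Singer attach to each example a probability vector $\eta_i$, which they interpret as marking the labels that the example can be confused with. After fixing notation in Section 2, we show in Section 3 that these vectors impose a law on *new* examples: where there is no majority, the highest-scoring wrong label has the same local frequencies as the true label. The machine is thus forced to alternate among the labels. In Section 4 we deduce that its error is at most $\frac54R^*+o(1)$ and that this is sharp. We also show that the class probabilities on this region can be recovered from the alternation.

The main difficulty is the passage from training examples to new examples, since there is no margin to rely on. We resolve it in Section 5. A single isolated example, whose dual coefficient is large, keeps the scores around it from being too flat, and this limits the complexity of their signs. In Section 6 we show that our requirement on the accuracy of the solution is nearly necessary. We conclude in Section 7.

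**Related work** The failure of Fisher consistency, and the role of a majority label, are due to Zhang (2004), Tewari and Bartlett (2007) and Liu (2007). Awasthi et al. (2022) showed that convex losses of this form admit no nontrivial $H$-consistency bound in general. The closest positive result is that of Ramaswamy et al. (2015), who proved that the loss is consistent when the classifier may abstain at cost 1/2. Their classifier abstains on the region that we study. Struminsky et al. (2018) measured the inconsistency of surrogate losses through calibration functions. Arguments of this kind cover all near-minimizers of the loss, and therefore cannot improve the factor 2 here.

The distinction between the loss and the trained machine is not new. Glasmachers (2010) claimed that the Crammer–Singer machine is universally consistent, and stated in an erratum that it is not. Doğan et al. (2016) showed that some other multiclass machines are universally consistent in a suitable regime although their losses are not Fisher consistent. We know of no earlier bound on the limiting error of the Crammer–Singer machine with a factor below 2.

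Several of our tools have precedents. Nowak-Vila et al. (2022) expressed the minimal conditional loss as an optimum over couplings of the label distribution with itself. This is the population form of Lemma 2 below. A similar matching of moments underlies herding and the perceptron (Gelfand et al., 2010), and Steinwart (2003) studied the asymptotics of dual variables for binary machines. Belkin (2018) used approximation theory to limit the capacity of smooth kernels at a given margin. Controlling the zero set of an analytic function through a lower bound on its size is a classical idea (see Donnelly and Fefferman, 1988). Our contribution to this technique is to extract the lower bound from the dual constraints.

## 2. Preliminaries

Let $(x_1,y_1),\dots,(x_m,y_m)$ be drawn independently from a distribution $P$ on $[0,1]^n\times\{1,\dots,k\}$, and let $P_m$ be their empirical distribution. Our only assumption is that the marginal $\mu$ of the instances has a density.

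Write $p_r(x)=P(y=r\mid x)$, and let $p_{(1)}\ge p_{(2)}$ be the two largest of these probabilities. The error of a classifier $H$ is $R(H)=P(H(x)\ne y)$, and $R^*=\mathbb E[1-p_{(1)}]$. We partition the cube into the sets
$$X_a=\{p_a>1/2\}\quad(a=1,\dots,k),\qquad X_0=\{p_{(1)}\le1/2\}.$$
We write $[\![\cdot]\!]$ for an indicator, $\delta_{a,b}=[\![a=b]\!]$, and $\bar1_a$ for the $a$th unit vector. Limits are taken as $m\to\infty$ with $P$ fixed, and $o_P(1)$ denotes a term that tends to zero in probability.

We use the kernel $K(x,x')=\exp(-|x-x'|^2/2\sigma^2)$ and denote the norm of its Hilbert space by $\|\cdot\|$. The machine chooses scores $f=(f_1,\dots,f_k)$ that minimize
$$\frac\beta2\sum_r\|f_r\|^2+\sum_i\ell(f(x_i),y_i),\qquad \ell(v,y)=\max_r\{v_r+1-\delta_{y,r}\}-v_y .$$
A feasible point of the dual problem consists of vectors $\tau_i=\bar1_{y_i}-\eta_i$, where each $\eta_i$ is a probability vector. It defines the scores
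$$f_r=\beta^{-1}\sum_i\tau_{i,r}K(x_i,\cdot).\tag{1}$$
We call a feasible point *$\epsilon$-accurate* if, for all $i,r,b$,
$$\eta_{i,r}>0\quad\Longrightarrow\quad f_r(x_i)-\delta_{y_i,r}\ \ge\ f_b(x_i)-\delta_{y_i,b}-\epsilon .\tag{2}$$
This is the stopping test $\psi_i\le\epsilon\beta$ of Crammer and Singer (2001). For $\epsilon=0$ it is the Karush-Kuhn-Tucker condition, so the exact optimum is included.

Except in Section 6, $\tau$ is any $\epsilon$-accurate point and the parameters satisfy
$$\frac{\omega_m\log m}{m^{2/n}}\le\sigma^2\le1,\qquad m^{-\nu}\le\beta\le\frac{m\sigma^n}{\omega_m},\qquad 0\le\epsilon\le\exp(-m^{1/n}\log m),\tag{3}$$
for all large $m$, where $\nu\ge0$ is a constant and $\omega_m\to\infty$ is a deterministic sequence. Within these limits, $\sigma$, $\beta$ and $\tau$ may be arbitrary measurable functions of the sample. Thus Eq. (3) allows fixed $\sigma$ and $\beta$, cross validation, and widths almost as small as the spacing of the instances. Any bounded domain and bounded range of widths reduce to this setting by rescaling.

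We order the labels at $x$ by decreasing score, breaking exact ties by index. The first label is the prediction $H(x)$, and the second is $H'(x)$. The *rival* of an example $(x,y)$ is the first label in this order that differs from $y$. Given the sample and $x$, the rival of a new example equals $r$ with probability
$$\tilde p_r(x)=\big(1-p_{H(x)}(x)\big)[\![H(x)=r]\!]+p_{H(x)}(x)\,[\![H'(x)=r]\!].\tag{4}$$

## 3. Matching the rival to the true label

Let $\xi_i=\ell(f(x_i),y_i)$ and
$$L^*=\mu(X_0)+\sum_{a=1}^k\int_{X_a}2(1-p_a)\,d\mu .$$
We need two relations between the sample and the distribution. We state them here and prove them in Section 5.

**Proposition 1** *(a) The empirical loss satisfies*
$$\frac1m\sum_i\xi_i\ \ge\ L^*+\sum_{a=1}^k\int_{X_a\cap\{H\ne a\}}(2p_a-1)\,d\mu-o_P(1).$$
*(b) For every label $r$ and every measurable $B\subseteq\{p_r>0\}$,*
$$\frac1m\sum_{i:\,x_i\in B,\ y_i\ne r}\eta_{i,r}\ \le\ \int_B\tilde p_r\,d\mu+o_P(1).$$

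The rest of the argument uses only duality. By Eq. (2), every label in the support of $\eta_i$ attains the maximum that defines $\xi_i$ to within $\epsilon$. Averaging over $\eta_i$ gives $\xi_i\le\tau_{i,y_i}-\tau_i\cdot f(x_i)+\epsilon$. We sum over $i$ and use Eq. (1) to get
$$\sum_i\xi_i+\beta\sum_r\|f_r\|^2\ \le\ \sum_i\tau_{i,y_i}+m\epsilon\ \le\ 2m.\tag{5}$$
The resulting bound on the norm forces the dual variables to cancel on every fixed set.

**Lemma 2** *For every label $r$ and measurable set $B$, we have $\frac1m\sum_{i:\,x_i\in B}\tau_{i,r}=o_P(1)$.*

**Proof** Let $g$ belong to the Gaussian space of width 1. Such functions are dense in $L^1(\mu)$, and for $\sigma\le1$ they belong to the space of width $\sigma$, with $\|g\|^2\le C_g\sigma^{-n}$ (Steinwart and Christmann, 2008, Sections 4.4 and 4.6). By Eqs. (1), (5) and (3),
$$\Big|\frac1m\sum_i\tau_{i,r}g(x_i)\Big|=\frac\beta m|\langle f_r,g\rangle|\le\sqrt{\frac{2C_g\beta}{m\sigma^n}}\to0 .$$
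Since $|\tau_{i,r}|\le1$, replacing $g$ by the indicator of $B$ changes the left side by at most their $L^1(\mu)$ distance plus $o_P(1)$. This distance can be made arbitrarily small. ■

We can now describe the limiting behavior of the machine.

**Theorem 3** *(a) For every label $a$, $\mu(X_a\cap\{H\ne a\})=o_P(1)$.*

*(b) For every label $r$ and every $\varphi\in L^1(\mu)$,*
$$\int_{X_0}\varphi\,\tilde p_r\,d\mu=\int_{X_0}\varphi\,p_r\,d\mu+o_P(1).$$

**Proof** For $x_i\in X_a$ with $a\ge1$ we use the inequality $\tau_{i,y_i}\le\tau_{i,a}+2[\![y_i\ne a]\!]$. For $x_i\in X_0$ we use $\tau_{i,y_i}=1-\eta_{i,y_i}$. Lemma 2 and the law of large numbers give
$$\frac1m\sum_i\tau_{i,y_i}\le L^*-\frac1m\sum_{i:\,x_i\in X_0}\eta_{i,y_i}+o_P(1).$$
Combining this with Eq. (5) and Proposition 1(a), we get
$$\sum_{a=1}^k\int_{X_a\cap\{H\ne a\}}(2p_a-1)\,d\mu+\frac1m\sum_{i:\,x_i\in X_0}\eta_{i,y_i}=o_P(1).\tag{6}$$
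All terms are nonnegative and $2p_a-1>0$ on $X_a$, so part (a) follows.

Now let $B\subseteq X_0$ and $B_r=B\cap\{p_r>0\}$. We apply the law of large numbers and Lemma 2, then Eq. (6), and then Proposition 1(b):
$$\int_Bp_r\,d\mu=\frac1m\sum_{x_i\in B_r}\eta_{i,r}+o_P(1)=\frac1m\sum_{x_i\in B_r,\ y_i\ne r}\eta_{i,r}+o_P(1)\le\int_B\tilde p_r\,d\mu+o_P(1).$$
Both $p$ and $\tilde p$ sum to one over the labels, so each of these $k$ inequalities is an equality up to $o_P(1)$. This proves part (b) for indicators. Since $|\tilde p_r-p_r|\le1$, it extends to $L^1(\mu)$ by linearity and approximation. ■

## 4. Bounding the error

Theorem 3 constrains the predictions in both directions. A label that is predicted too often is the rival too often. A likely label that is seldom predicted can be the rival often enough only if the other predictions are frequently correct. To quantify this, let
$$\chi=\frac{1-2p_{(1)}}{1-p_{(1)}}\ \text{ on }X_0,\qquad\chi=0\ \text{ elsewhere}.$$

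**Theorem 4** *The error of the machine satisfies*
$$\mathbb E\big[(p_{(1)}-p_{(2)})\chi\big]-o_P(1)\ \le\ R(H)-R^*\ \le\ \mathbb E\big[p_{(1)}\chi\big]+o_P(1).\tag{7}$$
*In particular,*
$$R(H)\le\tfrac54R^*+o_P(1)\qquad\text{and}\qquad R(H)\le R^*+3-2\sqrt2+o_P(1).$$
*Neither constant can be replaced by a smaller one that is valid for all $k$, in any dimension and for any choice of parameters obeying Eq. (3).*

**Proof** By Theorem 3(a),
$$R(H)-R^*=\int_{X_0}(p_{(1)}-p_H)\,d\mu+o_P(1).$$
Let $r(x)$ be the first most likely label. On $X_0$, Eq. (4) gives
$$(1-p_{(1)})[\![H=r(x)]\!]\ \le\ \tilde p_{r(x)}\ \le\ \frac{1-p_{(1)}}{p_{(1)}}\,p_H .\tag{8}$$
Indeed, the three terms are equal when $H=r(x)$. Otherwise $\tilde p_{r(x)}\le p_H$, and the fraction is at least one.

Apply Theorem 3(b) on each of the sets $\{r(x)=r\}$. With the weight $p_{(1)}/(1-p_{(1)})$, the right inequality of Eq. (8) yields
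$$\int_{X_0}p_H\,d\mu\ge\int_{X_0}\frac{p_{(1)}^2}{1-p_{(1)}}\,d\mu-o_P(1),$$
which is the upper bound in Eq. (7). With the weight $(p_{(1)}-p_{(2)})/(1-p_{(1)})$, the left inequality yields
$$\int_{X_0}(p_{(1)}-p_{(2)})[\![H=r(x)]\!]\,d\mu\le\int_{X_0}(p_{(1)}-p_{(2)})(1-\chi)\,d\mu+o_P(1).$$
The lower bound follows because $p_{(1)}-p_H\ge(p_{(1)}-p_{(2)})[\![H\ne r(x)]\!]$.

Put $u=1-p_{(1)}$. On $X_0$ we have $p_{(1)}\chi=3-2u-1/u$. This is at most $u/4$ since $9u/4+1/u\ge3$, and at most $3-2\sqrt2$ since $2u+1/u\ge2\sqrt2$.

For sharpness, let the labels be independent of the instances, with probabilities $\big(1-u,\frac u{k-1},\dots,\frac u{k-1}\big)$, where $\frac12\le u\le1-\frac1k$. Then $R^*=u$, and the lower bound in Eq. (7) equals
$$u\Big(\frac1u-\frac k{k-1}\Big)\Big(2-\frac1u\Big).$$
For $u=1/\sqrt2$ this tends to $3-2\sqrt2$ as $k\to\infty$. For $u=2(k-1)/(3k-2)$ it gives
$$R(H)\ge\Big(1+\frac14\Big(\frac{k-2}{k-1}\Big)^2\Big)R^*-o_P(1),\tag{9}$$
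and the factor tends to 5/4. ■

With 26 classes, for instance, the worst-case factor lies between 1.23 and 1.25. Eq. (7) also settles consistency for individual distributions. If the most likely label is almost everywhere unique, then $R(H)\to R^*$ in probability if and only if $p_{(1)}\ge1/2$ almost everywhere.

Although the machine errs on $X_0$, its ranking of the labels retains the class probabilities there. Let $B$ be the ball of radius $t$ around a point $z$. Let $q_{a,b}$ be the fraction of the volume of $B$ on which $(H,H')=(a,b)$, and let $q_a=\sum_bq_{a,b}$. Eq. (4) suggests solving the linear system
$$\hat p_r=(1-\hat p_r)\,q_r+\sum_a\hat p_a\,q_{a,r}\qquad(r=1,\dots,k).\tag{10}$$

**Corollary 5** *Eq. (10) has a unique solution, and for $\mu$-almost every $z\in X_0$,*
$$\lim_{t\to0}\ \limsup_{m\to\infty}\ \mathbb E\,|\hat p-p(z)|_1=0 .$$

**Proof** Write the system as $M\hat p=q$, where $(Mv)_r=(1+q_r)v_r-\sum_aq_{a,r}v_a$. The triangle inequality gives $|Mv|_1\ge|v|_1$. Hence $M$ is invertible and $|\hat p-p(z)|_1\le|Mp(z)-q|_1$.

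The vector $Mp(z)-q$ is the average over $x\in B$ of
$$p(z)-\big(1-p_{H(x)}(z)\big)\bar1_{H(x)}-p_{H(x)}(z)\,\bar1_{H'(x)} .$$
This vector has $\ell_1$ norm at most 2. Let $X'$ be the part of $X_0$ where the density of $\mu$ is positive. For $x\in X'$, the vector is within $3|p(x)-p(z)|_1$ of $p(x)-\tilde p(x)$.

Apply Theorem 3(b) with $\varphi$ equal to the reciprocal of the density on $B\cap X'$ and to zero elsewhere. It shows that $\int_{B\cap X'}(p-\tilde p)\,dx$ tends to zero in probability, and hence in mean. The upper limit in the statement is therefore at most the average over $B$ of the function equal to $3|p(x)-p(z)|_1$ on $X'$ and to 2 elsewhere. By Lebesgue's differentiation theorem, this average tends to zero with $t$ for almost every $z\in X'$. ■

## 5. Controlling the signs of small scores

We now prove Proposition 1. The plan is to show that, where it matters, the sign of $f_r-f_b$ agrees with that of a piecewise polynomial having far fewer than $m$ coefficients.

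**Choice of scales** Fix a tolerance $\gamma\in(0,1)$ and define the constants
$$J=64n^2,\quad \Lambda=\frac{8n6^n}\gamma,\quad C_1=J\log(3J)+n+\nu+1,\quad A=\max\{2J,\ e^3n\Lambda^2,\ C_1+2\}.$$
Next fix $\kappa\in(0,1/(2J)]$ so small that $\zeta=(3A\kappa)^n$ satisfies $\zeta<1$ and $k\zeta\log(e/\zeta)\le\gamma^2/64$. This is possible because $A$ does not depend on $\kappa$.

Let $W=\kappa m^{1/n}$, and let $\rho$ be the largest integer power of two not exceeding $\min\{1,\sigma^2W\}$. We partition the unit cube into dyadic *cells* of side $\rho$, and set
$$s=\rho W,\qquad\lambda=\rho^2/\sigma^2,\qquad\theta=\lambda/s,\qquad D=\lceil As\rceil,\qquad\Delta=\tfrac12\,\theta^{Js}e^{-C_1s}\Lambda^{-D}.$$
We have $s\ge\frac12\min\{W,\sigma^2W^2\}$. Hence Eq. (3) and the definition of $\rho$ imply, for all large $m$,
$$s\ge\log m\ge2,\qquad1\le\lambda\le s,\qquad\text{and}\quad\lambda\ge s/2\ \text{ if }\rho<1.\tag{11}$$
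In particular $1/s\le\theta\le1$, so that
$$\log(1/\Delta)\le Js\log s+O(s)\le\tfrac12m^{1/n}\log m+O(m^{1/n}).$$
Also $\Delta\le e^{-C_1s}\le m^{-\nu-1}$. By Eq. (3), for all large $m$,
$$\epsilon\beta\le\Delta\le\beta/m.\tag{12}$$

**Uniform convergence** A *piecewise polynomial* is a function that is a polynomial of degree at most $D$ on each cell. These functions form a linear space of dimension at most $\rho^{-n}(D+1)^n\le\zeta m$. The space depends on the sample only through $\rho$, which has at most $1+\log_2m$ possible values.

Let $\mathcal C$ consist of all intersections of at most $k$ sets $\{\pi\ge0\}$, where the functions $\pi$ are piecewise polynomials for a common value of $\rho$. For a linear space of functions, the sets $\{\pi\ge0\}$ have VC dimension at most the dimension of the space. By Sauer's lemma, $\mathcal C$ therefore picks out at most $\mathcal S=(1+\log_2m)(e/\zeta)^{k\zeta m}$ subsets of any $m$ points.

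The Vapnik–Chervonenkis inequality bounds the probability of a uniform deviation larger than $\gamma$ by $8\mathcal Se^{-m\gamma^2/32}$ (Devroye et al., 1996, Chapters 12 and 13). This tends to zero by the choice of $\kappa$. Thus, for each fixed measurable set $T$ of examples, with probability tending to one,
$$\sup_{C\in\mathcal C}\big|(P_m-P)(T\cap\{x\in C\})\big|\le\gamma.\tag{13}$$

**Polynomial approximation** Fix $x',z\in\mathbb R^n$ and $v\in[-1,1]^n$. The function $t\mapsto K(x',z+t\rho v)$ extends to an entire function of modulus at most $e^{n\lambda|t|^2/2}$. Cauchy's estimate on the circle $|t|^2=d/(n\lambda)$ bounds its $d$th Taylor coefficient by $(en\lambda/d)^{d/2}$. Summing over $d>D$, we find that whenever $D\ge4en\lambda$, the Taylor polynomial of degree $D$ of $v\mapsto K(x',z+\rho v)$ has error at most
$$(en\lambda/D)^{D/2}\quad\text{on }[-1,1]^n.\tag{14}$$

Now let $h=\sum_jc_jK(x_j,\cdot)$ with $|c_j|\le2$, and let $h_D$ be the Taylor polynomial of degree $D$ of $v\mapsto h(z+\rho v)$. The three conditions on $A$, together with $4m\le e^{2s}$, give
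$$|h(z+\rho v)-h_D(v)|\le2m\Big(\frac{en\theta}A\Big)^{D/2}\le2m\,\theta^{Js}(e\Lambda)^{-D}\le\Delta\quad\text{on }[-1,1]^n.\tag{15}$$

This approximation determines the sign of $h$ only where $|h_D|>\Delta$. To show that this is most of the cell, we use the Remez inequality of Brudnyi and Ganzburg (1973). It states that for a polynomial $g$ of degree at most $D$, a convex body $V\subset\mathbb R^n$ and a measurable $E\subseteq V$ of positive volume,
$$\sup_V|g|\le\big(4n\operatorname{vol}(V)/\operatorname{vol}(E)\big)^D\sup_E|g|.$$
Moreover, every coefficient of $g$ has modulus at most $3^{nD}\sup_{[-1,1]^n}|g|$. This follows from Cauchy's estimate, since by Bernstein's lemma the passage from $[-1,1]$ to the unit circle costs at most $(1+\sqrt2)^D$ in each variable. By the choice of $\Lambda$, if $g$ has a coefficient of modulus at least $c>0$, then
$$\operatorname{vol}\{v\in[-1,1]^n:\ |g(v)|\le c\Lambda^{-D}\}\le\gamma.\tag{16}$$

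**Isolated examples** It remains to find a coefficient of $h_D$ that is not too small. Let
$$w(x)=\min\{1,(W|x|)^{-2n}\},\qquad S_i=\sum_{j\ne i}w(x_j-x_i).$$
We call example $i$ *isolated* if $S_i\le1/4$. When $\kappa$ is small, such examples form only a small fraction of the sample, but we need just one in a cell. The following lemma is proved in Appendix A.

**Lemma 6** *Let $U_r$ be the union of the cells that contain no isolated example with label $r$. Then $\mu(U_r\cap\{p_r>0\})=o_P(1)$.*

The next lemma shows that the other examples cannot cancel the contribution of an isolated one, whatever their coefficients are.

**Lemma 7** *Let $m$ be large enough for Eqs. (11) and (12), and let $h=\sum_jc_jK(x_j,\cdot)$ with $|c_j|\le2$. Suppose that a cell $Q$ contains an isolated example $x_i$ for which $c_i\ge1$ or $h(x_i)\ge\beta/2$. Then there is a polynomial $\pi$ of degree at most $D$ such that*
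$$\pi\ge h+\epsilon\beta\ \text{ on }Q,\qquad\operatorname{vol}\{x\in Q:\ h(x)\le0\le\pi(x)\}\le\gamma\rho^n .$$

**Proof** Take $z=x_i$ and $v_j=(x_j-z)/\rho$. We claim that $h_D$ has a coefficient of modulus at least
$$\theta^{Js}e^{-C_1s}=2\Delta\Lambda^D .$$
If $h(x_i)\ge\beta/2$, the constant coefficient qualifies, because $e^{-C_1s}\le\beta/m$. We therefore assume that $c_i\ge1$.

Choose an odd integer $N\in[16ns,32ns]$, let $T_N$ be the Chebyshev polynomial, and put
$$\Pi(v)=\Big(\frac{T_N(u)}{Nu}\Big)^{2n},\qquad u=\frac{|v|}{16n}.$$
Since $T_N(u)/u$ is even, $\Pi$ is a polynomial in $v$. Its degree is at most $2nN\le Js$, and $\Pi(0)=1$. The absolute values of the coefficients of $T_N$ sum to at most $3^N$, so those of $\Pi$ sum to at most $3^{Js}$.

We next verify that
$$|\Pi(v_j)|\,e^{-\lambda|v_j|^2/2}\le w(x_j-z)\quad\text{for all }j\ne i.\tag{17}$$
At $v=v_j$ we have $Nu\ge s|v_j|=W|x_j-z|$. If $u\le1$, then $|T_N(u)|\le\min\{1,Nu\}$, and Eq. (17) follows. If $u>1$, then $|v_j|>\sqrt n$, which forces $\rho<1$. In this case Eq. (11) gives
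$$|T_N(u)|^{2n}\le(2u)^{2nN}\le e^{2nNu^2}\le e^{s|v_j|^2/4}\le e^{\lambda|v_j|^2/2}.$$
Since $Nu>1$, Eq. (17) follows again.

By Eq. (17) and isolation,
$$\sum_jc_j\,e^{-\lambda|v_j|^2/2}\,\Pi(v_j)\ge1-2S_i\ge\tfrac12 .$$
Expanding $\Pi$ into monomials, we find a multi-index $\alpha$ with $|\alpha|\le Js$ such that
$$M_\alpha=\sum_jc_j\,e^{-\lambda|v_j|^2/2}\,v_j^\alpha\qquad\text{satisfies}\qquad|M_\alpha|\ge\tfrac12\,3^{-Js}.$$
Now consider the identity
$$e^{\lambda|v|^2/2}\,h(z+\rho v)=\sum_jc_j\,e^{-\lambda|v_j|^2/2}\,e^{\lambda v\cdot v_j}.$$
The coefficient of $v^\alpha$ on the right is $\lambda^{|\alpha|}M_\alpha/\alpha!$. Since $\alpha!\le(Js)^{|\alpha|}$ and $\theta\le1$, its modulus is at least $\frac12(\theta/(3J))^{Js}$. On the left, the Taylor coefficients of $e^{\lambda|v|^2/2}$ are nonnegative and sum to $e^{n\lambda/2}\le e^{ns}$. Hence $h(z+\rho v)$ has a coefficient of order at most $Js\le D$ and of modulus at least
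$$\tfrac12\big(\theta/(3J)\big)^{Js}e^{-ns}\ge\theta^{Js}e^{-C_1s}.$$
This proves the claim.

Define $\pi(z+\rho v)=h_D(v)+2\Delta$, and note that $Q\subseteq z+\rho[-1,1]^n$. By Eqs. (15) and (12), $\pi\ge h+\Delta\ge h+\epsilon\beta$ on $Q$. At a point of $Q$ where $h\le0\le\pi$, we have $-2\Delta\le h_D\le\Delta$. By the claim and Eq. (16), these points have volume at most $\gamma\rho^n$. ■

**Proof of Proposition 1** We start with part (b). For $b\ne r$, let $h^b=\beta(f_r-f_b)$. Its coefficients $c_j=\tau_{j,r}-\tau_{j,b}$ satisfy $|c_j|\le2$.

Consider an isolated example with $y_i=r$. If $\eta_{i,r}=0$, then $c_i=1+\eta_{i,b}\ge1$. If $\eta_{i,r}>0$, then Eq. (2) gives $h^b(x_i)\ge\beta(1-\epsilon)\ge\beta/2$. Lemma 7 therefore applies on every cell outside $U_r$. Let $\pi_b$ be the resulting piecewise polynomial, extended by zero on $U_r$. The set
$$E=\bigcup_{b\ne r}\{x\notin U_r:\ h^b(x)\le0\le\pi_b(x)\}$$
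has volume at most $k\gamma$.

For $a\ne r$, let $C^a=\bigcap_{b\notin\{a,r\}}\{\pi_b\ge0\}$, which belongs to $\mathcal C$. If $y_i=a$ and $\eta_{i,r}>0$, then Eq. (2) gives $h^b(x_i)\ge-\epsilon\beta$ for all $b\notin\{a,r\}$, and so $x_i\in C^a$. Conversely, if $x\in C^a\setminus(U_r\cup E)$, then $f_r(x)>f_b(x)$ for all $b\notin\{a,r\}$, and so the rival of $(x,a)$ is $r$. By Eq. (13), with probability tending to one,
$$\begin{aligned}\frac1m\sum_{x_i\in B,\ y_i\ne r}\eta_{i,r}&\le\sum_{a\ne r}P_m(x\in B\cap C^a,\ y=a)\\&\le\sum_{a\ne r}P(x\in B\cap C^a,\ y=a)+k\gamma\\&\le\int_B\tilde p_r\,d\mu+\mu(B\cap U_r)+\mu(E)+k\gamma .\end{aligned}$$
The term $\mu(B\cap U_r)$ is $o_P(1)$ by Lemma 6. Since $\mu$ has a density, the supremum of $\mu(E)$ over sets of volume at most $k\gamma$ tends to zero with $\gamma$. As $\gamma$ was arbitrary, part (b) follows.

For part (a), define the clipped lead of label $a$ by
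$$G_a(v)=\int_0^1[\![v_a-v_b-t\ge0\text{ for all }b\ne a]\!]\,dt .$$
It vanishes unless $a$ is the unique top label of $v$. In that case $\ell(v,a)=1-G_a(v)$, and $\ell(v,y)\ge1+G_a(v)$ for $y\ne a$. If the top score is tied, then $\ell(v,y)\ge1$ for all $y$. Thus
$$\ell(v,y)\ge1+\sum_aG_a(v)(1-2\delta_{a,y}).\tag{18}$$

By Eqs. (15) and (12), each $f_r$ is uniformly within $1/m$ of a piecewise polynomial. Replacing $f$ by these approximations changes each $G_a$ by at most $2/m$, and makes it an average of indicators of sets in $\mathcal C$. We apply Eq. (13) with $T=\{y=a\}$ and $T=\{y\ne a\}$. With probability tending to one, Eq. (18) then gives
$$\frac1m\sum_i\xi_i\ge\int\big[1+G_H(f)(1-2p_H)\big]\,d\mu-2k\gamma-\frac{4k}m .$$
The integrand is at least $2(1-p_a)$ on $X_a\cap\{H=a\}$ for each $a\ge1$, and at least 1 everywhere else. Since $\gamma$ was arbitrary, part (a) follows. ■

## 6. Choosing the accuracy parameter

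Crammer and Singer (2001) found on digit recognition that a coarse accuracy already gives a good test error. In contrast, Eq. (3) asks for about $m^{1/n}\log m$ digits. We now show that without a majority label this requirement is necessary up to logarithmic factors. With fewer digits, the stopping test accepts classifiers whose error is almost $2R^*$.

Let $k=3$ and $\sigma=\beta=1$, and let $\mu$ be the product of $n$ arcsine distributions on $[0,1]$. Let the labels be independent of the instances, with probabilities $(2t,\frac12-t,\frac12-t)$ for a fixed $t\in(0,1/6)$.

**Theorem 8** *Let $\epsilon=\exp(-m^{1/n}/\log^2m)$. With probability tending to one, there is an $\epsilon$-accurate dual point whose classifier predicts label 1 on the whole cube. Its error is $1-2t$, while $R^*=\frac12+t$.*

**Proof** Let $D=\lfloor m^{1/n}/\log^2m\rfloor$, and let $\mathcal P$ be the space of polynomials of degree at most $D$ in each variable. Let $\mathcal B=\{\pi\in\mathcal P:\int|\pi|\,d\mu\le1\}$. We first bound the Rademacher complexity of $\mathcal B$.

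Products of Chebyshev polynomials form an orthogonal basis of $\mathcal P$ in $L^2(\mu)$. Hence the reproducing kernel $V$ of $\mathcal P$ satisfies $|V|\le d$ and $\int V(x,z)^2d\mu(x)\le d$, where $d=(2D+1)^n$. For independent random signs $e_i$,
$$\sup_{\pi\in\mathcal B}\Big|\frac1m\sum_ie_i\pi(x_i)\Big|\le\sup_{z\in[0,1]^n}\Big|\frac1m\sum_ie_iV(x_i,z)\Big|.$$
By Markov's inequality for derivatives of polynomials, the last supremum is at most twice the maximum over a fixed grid of $m^{O(1)}$ points. Bernstein's tail inequality and a union bound show that its expectation is $O\big(\sqrt{d\log m/m}+d\log m/m\big)$, which tends to zero.

For $v\in\mathbb R^3$ and $\{y,a,b\}=\{1,2,3\}$, define the margin
$$\operatorname{mar}(v,y)=v_y-\max\{v_a,v_b\}=\tfrac12\big[(v_y-v_a)+(v_y-v_b)-|v_a-v_b|\big].$$
If the labels are ordered so that $v_a\ge v_b\ge v_c$, then
$$\sum_yp_y\operatorname{mar}(v,y)=-(1-2p_a)(v_a-v_b)-p_c(v_b-v_c)\le-2t(v_a-v_c).$$

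Consider $g\in\mathcal P^3$, normalized so that $\max_{a,b}\int|g_a-g_b|\,d\mu=1$. Its expected margin is at most $-2t$. Its margin is a sum of nine terms of the form $\frac12[\![y=r]\!]\pi(x)$ or $-\frac12[\![y=r]\!]|\pi(x)|$, with $\pi\in\mathcal B$. By symmetrization and contraction (Boucheron et al., 2013, Chapter 11), the expected uniform deviation of the empirical margin from its mean is at most a constant times the Rademacher complexity of $\mathcal B$. By homogeneity, with probability tending to one,
$$\sum_i\operatorname{mar}(g(x_i),y_i)\le0\qquad\text{for all }g\in\mathcal P^3.\tag{19}$$
We assume that Eq. (19) holds and that label 1 occurs in the sample.

The feasible points with $\eta_{i,y_i}=0$ for all $i$ form a compact convex set. The minimum of $\sum_i\tau_i\cdot g(x_i)$ over this set is the left side of Eq. (19). By the separation theorem, the set contains a point with
$$\sum_i\tau_{i,r}\,\pi(x_i)=0\qquad\text{for all }r\text{ and all }\pi\in\mathcal P .$$
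For this point, Eq. (14) with $\rho=\lambda=1$ bounds all scores on the cube by $m(en/D)^{D/2}=o(\epsilon)$.

Taking $\pi=1$ shows that $\sum_i\eta_{i,1}\ge1$. Some example thus has $\eta_{i,1}\ge1/m$, and necessarily $y_i\ne1$. In this $\eta_i$, move mass $\epsilon/4$ from label 1 to the label $b\notin\{1,y_i\}$. The new point is feasible for large $m$, and its scores on the cube are
$$f=\frac\epsilon4(\bar1_1-\bar1_b)K(x_i,\cdot)+o(\epsilon).$$
Since $K\ge e^{-n/2}$ there, label 1 has the strictly largest score everywhere. Any two scores differ by less than $\epsilon$, and every $\eta_j$ is still supported on wrong labels. Hence Eq. (2) holds. ■

Theorem 8 concerns what the stopping test certifies. It does not assert that a particular solver reaches such a point.

## 7. Summary

We have described how the Gaussian Crammer–Singer machine breaks the ties that its loss leaves open. Where no label has a majority, the rival label acquires the distribution of the true label. As a result, the limiting error is at most $\frac54R^*$ and at most $R^*+3-2\sqrt2$, and both constants are sharp. These guarantees hold for the exact optimum, and the stopping test certifies them at a precision of $m^{1/n}$ digits, up to logarithmic factors.

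Some questions remain. For a fixed number of classes, we have located the worst-case factor only between the value in Eq. (9) and 5/4. Our proof gives no rate of convergence, and it relies on the analyticity of the kernel. It would also be interesting to know whether the greedy single-example solver, stopped at a practical accuracy, obeys a similar bound.

## Appendix A. Existence of isolated examples

We prove Lemma 6. Let $\rho_0$ be the smallest integer power of two that is at least $(\log m)/W$. By Eq. (11), $\rho\ge\rho_0$, and refining the partition can only enlarge $U_r$. It therefore suffices to treat the deterministic partition of side $\rho_0$, which has at most $m/\log^nm$ cells.

For $L\ge1$, let $\Omega_L$ be the set of points $z$ such that, for every $t>0$, the open ball of radius $t$ around $z$ has $\mu$-measure at most $Lt^n$. By Lebesgue's differentiation theorem, $\mu(\Omega_L)\to1$ as $L\to\infty$. Fix $L$ and put $\Gamma=L\kappa^{-n}$. For $z\in\Omega_L$ and $0<t\le1$,
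$$\mu\{x:w(x-z)>t\}\le\frac\Gamma{m\sqrt t},\qquad\int\min\{w(x-z),t\}\,d\mu(x)\le\frac{2\Gamma\sqrt t}m .\tag{20}$$
The second bound follows by integrating the first.

Fix a cell $Q$, let $T=(Q\cap\Omega_L)\times\{r\}$, and define
$$Z=\sum_i[\![(x_i,y_i)\in T]\!]\,\big(\tfrac14-S_i\big)_+ .$$
If $Z>0$, then $Q$ contains an isolated example with label $r$. We bound the mean and variance of $Z$.

Let $t_0=(32\Gamma)^{-2}$ and $m\ge64\Gamma^2$, and condition on an example $(x_i,y_i)\in T$. By Eq. (20), each term of $S_i$ exceeds $t_0$ with probability at most $32\Gamma^2/m\le1/2$. So with probability at least $e^{-64\Gamma^2}$ no term does. Given this event, the mean of $S_i$ is at most $4\Gamma\sqrt{t_0}=1/8$. Hence
$$\mathbb EZ\ge\tfrac18e^{-64\Gamma^2}\,mP(T).$$

Let $Z'$ be the value of $Z$ after deleting the first example. Let $I$ index the examples in $T$ that are isolated in the reduced sample. Then
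$$|Z-Z'|\le Y:=[\![(x_1,y_1)\in T]\!]+\sum_{i\in I}w(x_1-x_i).$$
The instances indexed by $I$ are more than $1/W$ apart. At most $(2^{j+1}+1)^n$ of them therefore lie within distance $2^j/W$ of $x_1$, while $w\le2^{-2nj}$ beyond that distance. Summing over $j\ge0$ gives $Y\le C_n$, a constant that depends only on $n$.

Since $I$ does not depend on the first example, Eq. (20) with $t=1$ gives $\mathbb EY\le(1+2\Gamma)P(T)$. The Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1) now yields
$$\operatorname{Var}Z\le m\,\mathbb E(Z-Z')^2\le C_n(1+2\Gamma)\,mP(T).$$
By Chebyshev's inequality, $P(T)\Pr(Z=0)\le C/m$, where $C$ depends only on $n$ and $\Gamma$. Summing over the cells,
$$\mathbb E\int_{U_r}p_r\,d\mu\le\frac C{\log^nm}+1-\mu(\Omega_L).$$
Letting $m\to\infty$ and then $L\to\infty$ shows that the left side tends to zero. Finally, for every $t>0$,
$$\mu(U_r\cap\{p_r>0\})\le\frac1t\int_{U_r}p_r\,d\mu+\mu(0<p_r<t),$$
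and the last term tends to zero with $t$. ■
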